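# NEWTONIAN SPRING NETWORKS WITH TESTABLE BUT NON-ARITHMETICAL PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Picture finitely many equal masses sliding on a line, joined in pairs by springs. The force in each spring is a polynomial of degree at most two in its extension, as in the quadratic model of Fermi, Pasta, Ulam and Tsingou (1955). The coefficients are rational numbers of either sign. An observer watches two of the masses. Whenever their relative position completes a full swing, she writes down the order of magnitude of the time since the previous swing. Her theory is that the system obeys Newton's second law at all times, past and future. She assumes nothing about its initial state. If the entries in her notebook never stop, how hard can it be to calculate what the theory says they will be?

Kelly and Schulte (1995) showed that testing a theory can be far easier than calculating its predictions. They exhibited a hypothesis that fixes every observation and that a computer can refute whenever it is false, although its predictions are not definable in arithmetic. Their example was built from the recursive clauses for arithmetical truth. They closed by asking how widespread the phenomenon is and whether it occurs in science, remarking that work on computability in physics had not reached such degrees of complexity.

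We show that it occurs in Newtonian mechanics. There is a spring network of the kind just described for which exactly one unending notebook is compatible with Newton's law. A computer can refute the theory from any other unending notebook, yet the compatible one has the Turing degree of arithmetical truth. Moreover, *every* computably refutable hypothesis about an infinite sequence of discrete observations is, after a computable recoding, the empirical content of such a network. The number of masses is bounded by an absolute constant. The networks are engineered, very large and unstable, and we do not suggest that they occur in nature. But each is specified by a finite table of rational spring constants, and each conserves energy and momentum.

The main step is a theorem of mechanics with no logic in it. Take any flow on a torus given by trigonometric polynomials with rational coefficients, and run it alongside a sufficiently fast uniform rotation. We construct a network that reproduces this combined flow exactly. Apart from time reversal and motion of the centre of mass, it has *no other solutions* defined for all time.

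The closest earlier result is due to Tao (2017), who embeds any smooth flow on a compact manifold, run alongside a rotation, in the dynamics of a particle in a smooth potential. We borrow his plan of making the orbits geodesics and then applying an isometric embedding. His potential comes from Nash's (1956) theorem, is merely smooth, and may couple all the coordinates at once. For trigonometric polynomial flows we obtain a rational cubic that is a sum of two-body terms, and we determine all its eternal solutions. His potential can be made confining, whereas ours is not confining (see Section 7).

Undecidability for differential equations is well established (Adler 1969; Moore 1990; da Costa and Doria 1991; Graça et al. 2008; Korda 2026). Those constructions, like the uncomputable wave of Pour-El and Richards (1981), encode arithmetical problems such as the halting problem. Higher descriptive complexity has been studied for equations with arbitrary continuous or discontinuous right-hand sides (Andretta and Marcone 1997; Gozzi and Bournez 2024). We know of no published example in which a finite system of particles with two-body forces has non-arithmetical predictions.[1]

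## 2. HYPOTHESES, PREDICTIONS AND TESTS

We use the framework of Kelly and Schulte, with the natural numbers $\omega$ as possible observations. A ***data stream*** is a sequence $\varepsilon\in\omega^\omega$, and $\varepsilon|n$ is the sequence of its first $n$ entries. A ***hypothesis*** is a set $\mathscr H$ of data streams. It is ***empirically complete*** if it has exactly one member. For a finite sequence $\mathbf e$, the relation $\mathrm{PRED}_{\mathscr H}(\mathbf e,n,o)$ holds when every member of $\mathscr H$ that extends $\mathbf e$ has $o$ in position $n$.

A hypothesis is ***computably refutable*** (with certainty) if some program, reading a data stream, halts exactly when the stream lies outside the hypothesis. Equivalently, the hypothesis is the set $[\mathscr T]$ of infinite branches of a computable tree $\mathscr T$ of finite sequences. Our trees always contain the empty sequence.

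A method assigns a conjecture to each finite sequence. It is ***consistent*** for $\mathscr H$ if it conjectures $0$ whenever no member of $\mathscr H$ extends the data. It is ***weakly conservative*** if it makes infinitely many nonzero conjectures along each member of $\mathscr H$. As Kelly and Schulte observe, a Bayesian has both properties if her posterior for $\mathscr H$ converges to its truth value on every stream.

## 3. SPRING NETWORKS AND THEIR RECORDS

A ***network*** $\mathscr N$ of $N$ unit masses is a system of equations

$$\ddot x_i=-\frac{\partial U}{\partial x_i},\qquad U(x)=\sum_{i<j}U_{ij}(x_i-x_j),\qquad x\in\mathbb R^N,$$

where each $U_{ij}$ is a polynomial of degree at most three with rational coefficients.[2] A ***motion*** is a solution defined for all $t\in\mathbb R$. Its ***gap*** is $g(t)=x_1(t)-x_2(t)$. A motion is ***perpetual*** if $g\ge1$ at arbitrarily late times and $g\le-1$ at arbitrarily late times.

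Suppose that a perpetual motion has a least time $t_0$ with $g(t_0)\le-1$. Let $t_{n+1}$ be the least $t>t_n$ such that $g(t)\le-1$ and $g\ge1$ somewhere between $t_n$ and $t$. The ***record*** of the motion is the data stream

$$\rho_n=\lfloor\log_2(1+t_{n+1}-t_n)\rfloor .$$

The ***hypothesis of the network***, $\mathscr H_{\mathscr N}$, is the set of all records of its motions. Perpetuity is the mechanical counterpart of the standing assumption that the data go on forever.

## 4. WHAT A NETWORK CAN PREDICT

**THEOREM 4.1.** Every computably refutable hypothesis is, up to recoding, the hypothesis of a network of bounded size.

That is, there is a constant $N_0$ with the following property. From a program for a tree $\mathscr T$ one can compute a network $\mathscr N$ with at most $N_0$ masses, and a computable injection $\gamma$ of the nonempty nodes of $\mathscr T$ into $\omega$ with decidable range, such that:

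(a) every perpetual motion has a record, and
$$\mathscr H_{\mathscr N}=\{(\gamma(\varepsilon|1),\gamma(\varepsilon|2),\dots):\varepsilon\in[\mathscr T]\};$$

(b) perpetual motions with the same record have the same gap, up to a shift of time;

(c) all motions remain in one bounded set, relative to the centre of mass.

In particular, $\mathscr H_{\mathscr N}$ is computably refutable.

**COROLLARY 4.2.** For each computable ordinal $\alpha$ there is a network whose hypothesis is computably refutable and empirically complete, and whose unique record has Turing degree $\mathbf 0^{(\alpha)}$. For $\alpha\ge\omega$, the record is not arithmetically definable. Conversely, if a network has exactly one record, that record is hyperarithmetical.

**COROLLARY 4.3.** (a) Whether a network with at most $N_0$ masses has a perpetual motion is a $\Sigma^1_1$-complete problem.

(b) There is a network whose hypothesis is computably refutable, has a $\Pi^1_1$-complete prediction relation, and admits no hyperarithmetical method that is both consistent and weakly conservative.

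So the bounds of Kelly and Schulte's Theorem 9.1 cannot be lowered by restricting attention to mechanics:

| Computably refutable $\mathscr H$ | Their bound on $\mathrm{PRED}_{\mathscr H}$ | Realized by networks |
|---|---|---|
| empirically complete | $\Delta^1_1$ | every degree $\mathbf 0^{(\alpha)}$ |
| general | $\Pi^1_1$ | a $\Pi^1_1$-complete relation |

To state the mechanical theorem, let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A ***rational trigonometric polynomial*** on $\mathbb T^n$ is a rational linear combination of functions $\cos(\kappa\cdot\xi)$ and $\sin(\kappa\cdot\xi)$, with $\kappa\in\mathbb Z^n$. Its ***degree*** is the largest $|\kappa|$ that occurs, where $|\kappa|$ is the maximum norm.

**THEOREM 4.4.** Networks realize rational trigonometric polynomial flows exactly.

That is, let $G$, $h$ and the components of a vector field $Y$ be rational trigonometric polynomials on $\mathbb T^n$. One can compute a positive integer $\Omega$, a network of $N$ masses, and a trigonometric polynomial embedding $\Psi:\mathbb T\times\mathbb T^n\to\mathbb R^N$ with $\Psi_1-\Psi_2=h$, such that the motions of the network are exactly the curves

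$$x_i(t)=c_0+c_1t+\Psi_i\big(\tau\pm\Omega t,\ \xi(\pm t)\big).$$

Here $c_0,c_1,\tau$ are arbitrary constants, the two signs agree, and $\xi$ is any integral curve of $Y$ along which $G$ vanishes identically. The number $N$ is bounded in terms of $n$ and the degrees of $Y,G,h$.

## 5. PROOF OF THEOREM 4.4

We first show that springs can imitate any cubic potential while enforcing quadratic constraints. We then embed the torus so that the acceleration of the flow is normal to it, and we find a cubic potential that supplies this acceleration. Each step is effective.

### 5.A. *Two-Body Forces*

**LEMMA 5.A.1.** If $u\in C^2(\mathbb R)$ and $\ddot u\ge u^2/2$ everywhere, then $u=0$.

*Proof.* The function $u$ is convex. If it is not constant then, reversing time if necessary, $\dot u>0$ eventually and $u\to\infty$. Then $\dot u^2-u^3/3$ is eventually nondecreasing, so $\dot u\ge u^{3/2}/2$ for large $t$. This forces blow-up in finite time. Hence $u$ is constant, and the constant is $0$. ■

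**LEMMA 5.A.2.** A constrained cubic system is equivalent to a network.

That is, let $V,Q_1,\dots,Q_l\in\mathbb Q[q_1,\dots,q_d]$, with $\deg V\le3$ and $\deg Q_j\le2$. There is a network, with masses indexed by sign vectors $s\in\{\pm1\}^{d+l+2}$, whose motions are exactly

$$x_s(t)=c_0+c_1t+\sum_{i\le d}s_iq_i(t),$$

where $q:\mathbb R\to\mathbb R^d$ satisfies $\ddot q=-\nabla V(q)$ and $Q_j(q(t))=0$ for all $j$ and $t$.

*Proof.* Put $d'=d+l$ and $\widetilde V=V+\sum_jq_{d+j}Q_j$. Label the coordinates of $s$ by $I=\{1,\dots,d',*,\dagger\}$. Regard a configuration $x$ as a function of $s$, and let $\mathbb E$ be the average over $s$. For $B\subseteq I$ put

$$\chi_B(s)=\prod_{b\in B}s_b,\qquad \hat x_B=\mathbb E[x\chi_B].$$

The $\chi_B$ form an orthonormal basis for the inner product $\mathbb E[xy]$, with respect to which we take gradients. If $U=N\mathscr U$, Newton's law reads $\ddot x=-\operatorname{grad}\mathscr U$. We shall take $\mathscr U=\mathscr U_1+\mathscr U_2+\mathscr U_3$.

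*Available terms.* Each $\hat x_B$ with $B\ne\emptyset$ is a linear combination of differences $x_s-x_{s'}$. Since

$$2(a-b)(c-e)=(a-e)^2+(b-c)^2-(a-c)^2-(b-e)^2,$$

every rational polynomial of degree at most two in these $\hat x_B$ is a sum of spring potentials.

For cubic terms, let $s^A$ be $s$ with the signs in $A$ reversed, and define

$$(\Delta_Ax)_s=\tfrac12(x_s-x_{s^A}),\qquad\text{so that}\qquad \Delta_Ax=\sum_{|A\cap B|\text{ odd}}\hat x_B\chi_B.$$

When $|A\cap S|$ is odd, put $C_{S,A}(x)=\frac13\mathbb E[\chi_S(\Delta_Ax)^3]$. This too is a sum of spring potentials. The operator $\Delta_A$ is an orthogonal projection and fixes $\chi_S(\Delta_Ax)^2$. Hence

$$\operatorname{grad}C_{S,A}=\chi_S(\Delta_Ax)^2.\tag{1}$$

*The term $\mathscr U_1$.* In the monomials of $\widetilde V$ of degree at most two, replace $q_i$ by $\hat x_{\{i\}}$. Replace the cubic monomials as follows, where $i,j,k$ are distinct and $S=\{i,j,k\}$:

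$$\begin{aligned}
q_i^3&\mapsto3C_{\{i\},\{i\}},\\
q_i^2q_j&\mapsto C_{\{j\},\{i,j\}}-C_{\{j\},\{j\}},\\
q_iq_jq_k&\mapsto\tfrac12\big(C_{S,S}-C_{S,\{i\}}-C_{S,\{j\}}-C_{S,\{k\}}\big).
\end{aligned}$$

Call the result $\mathscr U_1$. At $x=c+\sum_{i\le d'}q_is_i$, formula (1) gives the three gradients

$$3s_iq_i^2,\qquad 2s_iq_iq_j+s_jq_i^2,\qquad s_iq_jq_k+s_jq_iq_k+s_kq_iq_j.$$

So at every such $x$,

$$\operatorname{grad}\mathscr U_1=\sum_{i\le d'}s_i\,\partial_i\widetilde V(q).\tag{2}$$

*The terms $\mathscr U_2$ and $\mathscr U_3$.* Let $\mathscr B$ be the family of subsets of $\{1,\dots,d'\}$ with at most two elements. By Fourier inversion on the cube there are rationals $c_A$, for $A\subseteq I\setminus\{*\}$, such that

$$\sum_Ac_A(-1)^{|A\cap B|}=1_{\mathscr B}(B)\qquad\text{for all }B\subseteq I\setminus\{*\}.\tag{3}$$

Let $\mathscr B'$ consist of the two-element sets in $\mathscr B$ and the singletons $\{d+1\},\dots,\{d'\}$. Put

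$$\mathscr U_2=-\sum_Ac_A\,C_{\{*\},A\cup\{*\}},\qquad \mathscr U_3=\sum_{B\in\mathscr B'}\hat x_B\,\hat x_{B\cup\{\dagger\}}.$$

*The motions.* Consider any motion, and let $u=\hat x_{\{*\}}$. Neither $\mathscr U_1$ nor $\mathscr U_3$ depends on $u$. By (1),

$$\ddot u=\sum_Ac_A\,\mathbb E[(\Delta_{A\cup\{*\}}x)^2]=\sum_Bm_B\hat x_B^2.$$

By (3), $m_B=\frac12(1-1_{\mathscr B}(B))$ if $*\notin B$, and $m_B=\frac12(1+1_{\mathscr B}(B\setminus\{*\}))$ if $*\in B$. Therefore

$$\ddot u\ge\tfrac12\sum_{B\notin\mathscr B}\hat x_B^2\ge u^2/2.$$

By Lemma 5.A.1, $u=0$, and so $\hat x_B$ vanishes identically for every $B\notin\mathscr B$.

In particular, $x$ does not depend on $s_\dagger$. By (1), neither do $\operatorname{grad}\mathscr U_1$ and $\operatorname{grad}\mathscr U_2$ at $x$. For $B\in\mathscr B'$, the equation for $\hat x_{B\cup\{\dagger\}}$ therefore reads $0=-\hat x_B$. So at all times

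$$x=c+\sum_{i\le d}q_is_i.\tag{4}$$

At any configuration of the form (4), $\operatorname{grad}\mathscr U_3=0$. Also

$$\operatorname{grad}\mathscr U_2=-s_*\sum_{i,j\le d}q_iq_js_is_j\sum_{A\supseteq\{i,j\}}c_A=0.$$

Indeed, writing $1_A(i)=\frac12(1-(-1)^{|A\cap\{i\}|})$ and applying (3) shows that the inner sum is $\frac14(1-1-1+1)$, whether or not $i=j$. By (2), Newton's law for a curve of the form (4) is now equivalent to

$$\ddot c=0,\qquad \ddot q=-\nabla V(q),\qquad 0=-Q_j(q)\quad(j\le l).$$

This proves both directions. ■

### 5.B. *Embedding the Torus*

Fix $m\ge1$ bounding the degrees of $Y,G,h$, and put $k=12m$. Add an angle $\xi_0$, so that $\xi$ now ranges over $\mathbb T^{n+1}$. For $\kappa\in\mathbb Z^{n+1}$ write $e_\kappa=\exp(i\kappa\cdot\xi)$, and let $\kappa$ also denote the 1-form $\sum_a\kappa_a\,d\xi_a$. The unit vectors are $\delta_0,\dots,\delta_n$. Products of 1-forms are symmetric products.

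**LEMMA 5.B.1.** The flow, run alongside a fast rotation, has an embedding in which its acceleration is normal.

That is, there are a positive integer $\Omega$ and rational trigonometric polynomials $\varphi_j=\sum_{|\kappa|\le k}a_{j\kappa}e_\kappa$, for $j=1,\dots,d$, with $d$ bounded in terms of $n$ and $m$, such that:

(a) $\varphi_1=h/2$, and the list includes $\cos(\kappa\cdot\xi)$ and $\sin(\kappa\cdot\xi)$ for all $0<|\kappa|\le k$;

(b) $\sum_ja_{j\kappa}a_{j\lambda}=0$ whenever $|\kappa+\lambda|>2m$;

(c) $\sum_j(X^2\varphi_j)\,d\varphi_j=0$, where $X=\Omega\,\partial/\partial\xi_0+Y$.

*Proof.* Consider the metric

$$\Gamma=d\xi_0^2+\sum_{a=1}^n\big(d\xi_a-\Omega^{-1}Y_a\,d\xi_0\big)^2.$$

We shall arrange that $\sum_jd\varphi_j^2=\Omega^2\Gamma$. Start the list with the functions required in (a), and subtract their contribution. After division by $\Omega^2$, what remains has the form $\sum_a\delta_a^2+p$. The tensor $p$ has rational trigonometric coefficients of degree at most $2m$, and these are $O(1/\Omega)$.

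For all $a,b,\mu$,

$$2\delta_a\delta_b=(\delta_a+\delta_b)(\delta_a+\delta_b+\mu)-\delta_a(\delta_a+\mu)-\delta_b(\delta_b+\mu).$$

So $p$ is a sum of boundedly many terms

$$2c\operatorname{Re}(\iota e_\mu)\,\kappa(\kappa+\mu),$$

where $|\mu|\le2m$, $|\kappa|\le2$, $\iota\in\{\pm1,\pm i\}$, and $c$ is a nonnegative rational of size $O(1/\Omega)$. For $f=e_\kappa+\iota e_{\kappa+\mu}$ we have

$$|df|^2=\kappa^2+(\kappa+\mu)^2+2\operatorname{Re}(\iota e_\mu)\,\kappa(\kappa+\mu).$$

Hence $\sum_a\delta_a^2+p$ is a sum of terms $c|df|^2$, plus a *constant* rational form that differs from $\sum_a\delta_a^2$ by $O(1/\Omega)$. Choose $\Omega$ so large that this form is diagonally dominant. It is then a nonnegative rational combination of the forms $\kappa^2=|de_\kappa|^2$, with $\kappa=\delta_a$ or $\kappa=\delta_a\pm\delta_b$.

The whole remainder is now a sum of terms $c|df|^2$. Write each $\Omega^2c$ as a sum of four rational squares $r^2$, and add the functions $r\operatorname{Re}f$ and $r\operatorname{Im}f$ to the list. This gives $\sum_jd\varphi_j^2=\Omega^2\Gamma$.

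For (b), the sum in question is the coefficient of $e_\kappa\otimes e_\lambda$ in $\sum_j\varphi_j\otimes\varphi_j$. The function $h$ has degree at most $m$. The other functions come in pairs, each contributing a multiple of $f\otimes\bar f+\bar f\otimes f$, where the frequencies of $f$ differ by at most $2m$. This proves (b).

Finally, evaluating the metric on $X$ gives

$$\sum_j(X\varphi_j)\,d\varphi_j=\Omega^3d\xi_0,\qquad \sum_j(X\varphi_j)^2=\Omega^4.$$

The Lie derivative of the first identity along $X$ is

$$\sum_j(X^2\varphi_j)\,d\varphi_j+\tfrac12\,d\sum_j(X\varphi_j)^2=0.$$

The second identity now gives (c). ■

### 5.C. *A Cubic Potential*

Let $q_1,\dots,q_d$ be coordinates on $\mathbb R^d$, and let $\varphi=(\varphi_1,\dots,\varphi_d)$. By (a), for $0<|\kappa|\le k$ there is a linear form $z_\kappa(q)$ over $\mathbb Q(i)$ with $z_\kappa(\varphi)=e_\kappa$. Put $z_0=1$. The affine functions

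$$r_j=q_j-\sum_\kappa a_{j\kappa}z_\kappa$$

vanish on the image of $\varphi$.

**LEMMA 5.C.1.** A cubic potential supplies the required acceleration.

That is, there is $V\in\mathbb Q[q]$ of degree at most three with $-\nabla V(\varphi)=X^2\varphi$.

*Proof.* Let $\mathscr S$ be the space of covector fields $\sum_j(\partial_jW)(\varphi)\,dq_j$ along $\varphi$, where $W\in\mathbb Q(i)[q]$ has degree at most three. It suffices to show that the real field $\nu=\sum_j(X^2\varphi_j)\,dq_j$ lies in $\mathscr S$, for we may then take $V=-\operatorname{Re}W$. Write

$$\nu=\sum_j(X^2\varphi_j)\,dr_j+\sum_\kappa X^2\Big(\sum_ja_{j\kappa}\varphi_j\Big)dz_\kappa.$$

Each $X^2\varphi_j$ has degree at most $k+2m\le2k$, so it equals $P_j(\varphi)$ for a quadratic polynomial $P_j$ in the $z_\kappa$. Taking $W=\sum_jP_jr_j$ shows that the first sum lies in $\mathscr S$.

Put $\eta_\kappa=e_{-\kappa}\,dz_\kappa$. The function $X^2e_\lambda$ is $e_\lambda$ times a trigonometric polynomial of degree at most $2m$. By Lemma 5.B.1(b), the second sum therefore has the form

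$$\sum_{|\mu|\le4m}\ \sum_{|\kappa|\le k}b_{\mu\kappa}\,e_\mu\eta_\kappa,\qquad b_{\mu\kappa}\in\mathbb Q(i).$$

Pull back by $\varphi$. Each $dr_j$ becomes $0$, and $\eta_\kappa$ becomes $i\kappa$. By Lemma 5.B.1(c), $\nu$ becomes $0$. Hence

$$\sum_\kappa b_{\mu\kappa}\,\kappa=0\qquad\text{for each }\mu.\tag{5}$$

Fix $\mu$ with $|\mu|\le4m$. Let $[\kappa]$ be the class of $e_\mu\eta_\kappa$ modulo $\mathscr S$, and put $\Lambda(\kappa)=\sum_a\kappa_a[\delta_a]$. By (5), it is enough to prove that $[\kappa]=\Lambda(\kappa)$ whenever $|\kappa|\le k$.

We have $[0]=0$. Differentiating $z_\kappa z_\lambda z_{\lambda'}$ gives

$$[\kappa]+[\lambda]+[\lambda']=0\qquad\text{if }\kappa+\lambda+\lambda'=\mu\text{ and }|\kappa|,|\lambda|,|\lambda'|\le k.\tag{6}$$

In particular, $[\mu]=0$. Suppose that $|\kappa|,|\lambda|,|\kappa+\lambda|\le8m$, and put $\lambda'=\mu-\kappa-\lambda$, so that $|\lambda'|\le k$. Applying (6) to $(\kappa,\lambda,\lambda')$ and to $(\kappa+\lambda,0,\lambda')$ yields $[\kappa+\lambda]=[\kappa]+[\lambda]$. Thus $[\kappa]=\Lambda(\kappa)$ for $|\kappa|\le8m$, and in particular $\Lambda(\mu)=0$.

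For general $|\kappa|\le12m$, write $\mu-\kappa=\lambda+\lambda'$ with $|\lambda|,|\lambda'|\le8m$. Then (6) gives $[\kappa]=-\Lambda(\mu-\kappa)=\Lambda(\kappa)$. ■

*Proof of Theorem 4.4.* Write $G=\sum_\kappa G_\kappa e_\kappa$. Let $Q_1,\dots,Q_l$ be the real and imaginary parts of

$$|z_{\delta_a}|^2-1,\qquad z_\kappa z_\lambda-z_{\kappa+\lambda},\qquad r_j,\qquad \sum_\kappa G_\kappa z_\kappa,$$

where $|\kappa|,|\lambda|,|\kappa+\lambda|\le k$. The first two families vanish exactly when there is a point $\xi$ with $z_\kappa(q)=e_\kappa(\xi)$ for all $\kappa$. The third then says that $q=\varphi(\xi)$, and the fourth that $G(\xi)=0$.

Let $q(t)=\varphi(\xi(t))$ be a solution of $\ddot q=-\nabla V(q)$ in this set. The curve $\xi$ is smooth, since $e_{\delta_a}(\xi)=z_{\delta_a}(q)$. Apply $z_\kappa$, for $\kappa\neq0$, to the equation $\ddot q=(X^2\varphi)(\xi)$. Dividing by $e_\kappa$ and taking real parts gives

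$$(\kappa\cdot\dot\xi)^2=(\kappa\cdot X(\xi))^2.$$

With $\kappa=\delta_a$ and $\kappa=\delta_a+\delta_b$, this yields $\dot\xi_a\dot\xi_b=X_aX_b$. Since $X_0=\Omega\ne0$, we get $\dot\xi=\pm X(\xi)$ with a constant sign. Conversely, every integral curve of $\pm X$ in $\{G=0\}$ gives a solution that satisfies the constraints.

Now apply Lemma 5.A.2, and put $\Psi_s=\sum_{j\le d}s_j\varphi_j$. For masses 1 and 2 take two sign vectors that differ only in $s_1$, with $s_1=1$ for mass 1. Their gap is $2\varphi_1=h$. Both $d$ and $l$ are bounded in terms of $n$ and $m$. ■

## 6. PROOF OF THEOREM 4.1

We construct a flow that searches for solutions of a Diophantine equation. Repeated swings of $h$ will force all its constants of integration but one to vanish. The remaining constant will have to encode a branch of $\mathscr T$. The notation of Section 5 is no longer in force.

### 6.A. *Approximate Diophantine Solutions*

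Let $W_j$ be the $j$th computably enumerable subset of $\mathbb Z^2$. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich 1993), there is a fixed integer polynomial $P$ such that

$$(n_1,n_2)\in W_j\iff\exists n_3,\dots,n_l\in\mathbb Z\quad P(j,n_1,\dots,n_l)=0.$$

Let $D$ be its degree, and put $M=D+3$ and $r=l+4$. We use real variables $u_1,\dots,u_r$, and abbreviate $u_{l+1},u_{l+2},u_{l+3}$ by $w,y,s$. Fix $j$, and define

$$\begin{aligned}
F(u,v,a)={}&\big(w^DP(j,u_1/w,\dots,u_l/w)\big)^2+\big((w-6)^2+y^2-1\big)^2\\
&+(vu_2s-vu_1-u_2)^2+\sum_{i\le l+1}(1-\cos u_i)+\big(1-\cos(s-a)\big).
\end{aligned}$$

The first term is a polynomial, and every term is nonnegative.

**LEMMA 6.A.1.** A sufficiently accurate zero of $F$ certifies a member of $W_j$.

That is, from $j$ one can compute a positive integer $E$ with the following property. If all $|u_i|\le|v|$ and $E(1+v^2)^MF\le1$, then $|v|\ge4$, and there is $(p,q)\in W_j$ with $|q|\le|v|/2$ such that, provided $q\ne0$,

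$$\operatorname{dist}\big(a-p/q-1/v,\ 2\pi\mathbb Z\big)\le\frac1{4v^2}.$$

*Proof.* Put $\eta=\sqrt F$, and take $E\ge10^4$, so that $\eta\le1/100$. The second term of $F$ puts $w$ in $[4.9,7.1]$, so $|v|\ge4$. The cosine terms put $w$ within $3\eta$ of $2\pi$, each $u_i$ with $i\le l$ within $3\eta$ of some $2\pi n_i$ with $n_i\in\mathbb Z$, and $s$ within $3\eta$ of $a$ modulo $2\pi$. Put $(p,q)=(n_1,n_2)$. Then $|q|\le|v|/2$.

Apply the mean value theorem to the polynomials that are squared in the first and third terms. For a constant $C$ computable from $j$,

$$|P(j,n_1,\dots,n_l)|\le C\eta|v|^D,\qquad |vqs-vp-q|\le C\eta v^2.$$

If $q\ne0$, the second estimate gives $|s-p/q-1/v|\le C\eta|v|$. Now $\eta\le E^{-1/2}|v|^{-D-3}$. For large $E$, the integer $P(j,n_1,\dots,n_l)$ is therefore zero, and the required bound holds. ■

### 6.B. *The Searching Flow*

Put $L=M+3$, $k_0=1$, and $k_i=iL$ for $1\le i\le r$. Take a real variable $v$ and angles

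$$a,\qquad \psi_0,\dots,\psi_r,\qquad \alpha_1,\dots,\alpha_r,\qquad \beta_0,\dots,\beta_r.$$

From now on, $u_i$ stands for $v\sin\psi_i$, so $|u_i|\le|v|$. Let $\mathscr R$ be the ring of polynomials in $v$ whose coefficients are rational trigonometric polynomials in the angles. Define a vector field $\partial$, with components in $\mathscr R$, by

$$\partial v=1,\quad \partial a=0,\quad \partial\psi_i=k_iv^{k_i-1},\quad \partial\alpha_i=\partial u_i,\quad \partial\beta_i=\partial(u_r^{k_i}).$$

Its integral curves are parametrized by $v\in\mathbb R$. Along each of them $a$ is constant, and so are the ***offsets***

$$\psi_i-v^{k_i},\qquad \alpha_i-u_i,\qquad \beta_i-u_r^{k_i}\pmod{2\pi}.$$

Call a curve ***calibrated*** if all its offsets vanish. There is one calibrated curve for each $a$.

Obtain $\widetilde F\in\mathscr R$ from $F$ by replacing each $u_i$ inside a cosine by $\alpha_i$. Thus $\widetilde F=F$ on calibrated curves. Define

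$$\begin{aligned}
R_+&=(1+v^2)\Big[1-\cos\psi_0+\sum_{i=1}^r(u_i^2+1-\cos\alpha_i)+\sum_{i=0}^r(1-\cos\beta_i)\Big],\\
R_-&=E(1+v^2)^M\widetilde F+(1+v^2)\sum_{i=0}^r\Big[(u_r^{k_i}-v^{k_i})^2+1-\cos(\beta_i-\psi_i)\Big],\\
H&=\frac2{1+R_+^2}-\frac2{1+R_-^2}.
\end{aligned}$$

Then $H\ge1$ implies $R_+<1$, and $H\le-1$ implies $R_-<1$. Write $H_a(v)$ for the value of $H$ on the calibrated curve with parameter $a$. This is a computable function of $j$, $a$ and $v$.

**LEMMA 6.B.1.** Only calibrated curves swing forever.

That is, if an integral curve has $H\ge1$ at arbitrarily large $|v|$, and also $H\le-1$ at arbitrarily large $|v|$, then it is calibrated.

*Proof.* Along the first sequence of points, the bracket in $R_+$ tends to $0$. So the $u_i$, $\alpha_i$ and $\beta_i$ tend to $0$, and the offsets of the $\alpha_i$ and $\beta_i$ vanish. Along the second sequence, $u_r^{k_i}-v^{k_i}$ and $\beta_i-\psi_i$ tend to $0$. Since $\beta_i=u_r^{k_i}$ modulo $2\pi$, the offsets of the $\psi_i$ vanish too. ■

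**LEMMA 6.B.2.** Calibrated curves do reach both thresholds.

That is, as $v_0\to\infty$:

(a) if $v_0\in2\pi\mathbb Z$, there is $v=v_0+o(1)$ with $H_a(v)=2-o(1)$, uniformly in $a$;

(b) for fixed $(p,q)\in W_j$ with $q\ne0$, and $a=p/q+1/v_0$, there is $v=v_0+o(1)$ with $H_a(v)=-2+o(1)$.

*Proof.* Let targets $u_i^*\in[-v_0,v_0]$ be given. For $i=1,\dots,r$ in turn, let $v_i$ be the least number $\ge v_{i-1}$ with $\sin(v_i^{iL})=u_i^*/v_0$. Then $v_i-v_{i-1}=O(v_0^{1-iL})$. Put $v=v_r$. The adjustments after the $i$th change $\psi_i$ by

$$O\big(v_0^{iL-1}\,v_0^{1-(i+1)L}\big)=O(v_0^{-L}).$$

So at $v$ we have

$$v-v_0=O(v_0^{1-L}),\qquad u_i-u_i^*=O(v_0^{1-L}),\qquad u_r=v\,u_r^*/v_0.$$

For (a), take all targets to be $0$. Then $u_r=0$, so every $\beta_i=0$, and $R_+=O(v_0^{4-2L})=o(1)$. The term $i=0$ gives $R_-\ge v^2$.

For (b), fix an integer zero $(n_1,\dots,n_l)$ of $P(j,\cdot)$ with $(n_1,n_2)=(p,q)$. Take

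$$u_i^*=2\pi n_i\ \ (i\le l),\quad w^*=2\pi,\quad y^*=\sqrt{1-(2\pi-6)^2},\quad s^*=a,\quad u_r^*=v_0.$$

Then $F(u^*,v_0,a)=0$, and all targets but the last stay bounded. Hence $F(u,v,a)=O(v_0^{4-2L})$. Also $u_r=v$, so the sum in $R_-$ vanishes. Thus $R_-=O(v_0^{2M+4-2L})=o(1)$, while $R_+\ge v^2$. ■

We next slow the flow down so that it extends to a torus.

**LEMMA 6.B.3.** The search can be carried out by a network.

That is, there are absolute constants $K\ge1$ and $N_0$ with the following property. Put $T(v)=\int_0^v(1+z^2)^K\,dz$. From $j$ one can compute a network with at most $N_0$ masses that satisfies Theorem 4.1(c). The gaps of its motions are certain constant functions, together with exactly the functions

$$t\longmapsto H\text{ evaluated at }v=T^{-1}(c\pm t)$$

on the integral curves of $\partial$, for $c\in\mathbb R$.

*Proof.* Substitute $v=\cot(\sigma/2)$. The functions $1/(1+v^2)$, $v/(1+v^2)$ and $v^2/(1+v^2)$ become $\frac12(1-\cos\sigma)$, $\frac12\sin\sigma$ and $\frac12(1+\cos\sigma)$. So if $f\in\mathscr R$ has degree less than $2K$ in $v$, then $f/(1+v^2)^K$ is a rational trigonometric polynomial that vanishes at $\sigma=0$.

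Add two angles $\zeta_\pm$, with $\partial\zeta_\pm=-(1-\cos\zeta_\pm)\,\partial R_\pm$, and note that $\partial\sigma=-(1-\cos\sigma)$. Put

$$Y=\frac{\partial}{(1+v^2)^K},\qquad G=\sum_\pm\frac{\big(\cos(\zeta_\pm/2)-R_\pm\sin(\zeta_\pm/2)\big)^2}{(1+v^2)^K},\qquad h=\cos\zeta_--\cos\zeta_+.$$

The degrees of the elements of $\mathscr R$ used here are bounded independently of $j$. So for a fixed large $K$, the objects $Y,G,h$ are given by rational trigonometric polynomials of bounded degree, on a torus of fixed dimension.

Every point with $\sigma=0$ is an equilibrium of $Y$. On every other orbit, $\dot v=(1+v^2)^{-K}$, so $v=T^{-1}(c+t)$. On these orbits, $G=0$ means $\cot(\zeta_\pm/2)=R_\pm$. The flow preserves these equations, since $\partial\cot(\zeta_\pm/2)=\partial R_\pm$. They imply $1-\cos\zeta_\pm=2/(1+R_\pm^2)$, and hence $h=H$. Apply Theorem 4.4. ■

### 6.C. *Encoding the Tree*

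An old Diophantine solution must not be allowed to cause new swings forever. Lemma 6.A.1 prevents this, since it allows a pair $(p,q)$ to act only when $v$ is near $1/(a-p/q)$. But that value of $v$ must also be large enough for the search to reach a witness for $(p,q)$. We meet both demands with the recursion theorem.

*The construction.* Given $\mathscr T$ and an index $j$, we assign a pair $(p,q)$ with $q>0$ to each node $\mathbf e$ of $\mathscr T$. Its ***interval*** is

$$I(\mathbf e)=[(p-1)/q,\ (p+1)/q].$$

The root receives $(1,2)$. As soon as a node has its pair, we enumerate that pair. We then search for a positive odd multiple $v(\mathbf e)$ of $\pi$, a nondegenerate closed rational interval $J(\mathbf e)$, rationals $v_\pm$, and, except at the root, a number $\gamma(\mathbf e)$, satisfying the following conditions.

(i) $J(\mathbf e)\subseteq(p/q,\ (p+1)/q)$, and $|1/(a-p/q)-v(\mathbf e)|<\frac12$ for all $a\in J(\mathbf e)$.

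(ii) $|v_--v(\mathbf e)|<1$ and $|v_+-(v(\mathbf e)-\pi)|<1$. For all $a\in J(\mathbf e)$, we have $H_a(v_-)<-1$ and $H_a(v_+)>1$.

(iii) If $\mathbf e$ has parent $\mathbf e'$, then $v(\mathbf e)>v(\mathbf e')$, the number $\gamma(\mathbf e)$ codes a pair $(\mathbf e,i)$ for some $i\in\omega$, and

$$2^{\gamma(\mathbf e)}<1+T(v)-T(v')<2^{\gamma(\mathbf e)+1}$$

whenever $|v-v(\mathbf e)|\le1$ and $|v'-v(\mathbf e')|\le1$.

Strict inequalities between computable functions on compact intervals can be verified in finite time, so the search is effective. When it succeeds, we assign pairs to the children of $\mathbf e$ so that their intervals are pairwise disjoint and lie in $J(\mathbf e)$. All searches are dovetailed.

By Kleene's recursion theorem (Rogers 1967), we can compute from a program for $\mathscr T$ an index $j$ such that $W_j$ is exactly the set of pairs that this procedure enumerates when given $j$. Fix this $j$.

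**LEMMA 6.C.1.** Every search succeeds.

*Proof.* The pair $(p,q)$ is enumerated before its search begins, so it belongs to $W_j$. Let $v_0$ be any sufficiently large odd multiple of $\pi$. Apply Lemma 6.B.2(b) at $v_0$ and Lemma 6.B.2(a) at $v_0-\pi$. By continuity, (i) and (ii) hold with $v(\mathbf e)=v_0$, for a small interval about $p/q+1/v_0$.

For each fixed $c$, $T(v+c)/T(v)\to1$ as $v\to\infty$. So for every sufficiently large integer $n$, some odd multiple of $\pi$ satisfies the inequalities in (iii) with $\gamma(\mathbf e)=n$, and these multiples tend to infinity with $n$. Choose a large $n$ that codes a pair $(\mathbf e,i)$. ■

Thus $\gamma$ is computable and injective. Its range is decidable, because $\gamma(\mathbf e)$ displays $\mathbf e$.

Incomparable nodes have disjoint intervals. Along a branch, the intervals are nested and their lengths at least halve at each step. So each $\varepsilon\in[\mathscr T]$ determines a point $a(\varepsilon)\in[0,1]$, which lies in every $J(\varepsilon|n)$. These are the only points that lie in the intervals of infinitely many nodes.

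Represent the angle $a$ by a number in $(-\pi,\pi]$.

**LEMMA 6.C.2.** Each descent to the lower threshold is accounted for by a node.

That is, if $H_a(v)\le-1$, then some node $\mathbf e$, with pair $(p,q)$, satisfies

$$a\in I(\mathbf e),\qquad a\ne p/q,\qquad |1/(a-p/q)-v|<\tfrac12.$$

*Proof.* Since $R_-<1$, Lemma 6.A.1 supplies a pair in $W_j$, which is the pair of some node $\mathbf e$. We have $0\le p/q\le1$ and $|v|\ge4$, so no multiple of $2\pi$ intervenes in the estimate of that lemma. Thus

$$a-p/q=(1+\theta)/v,\qquad |\theta|\le\frac1{4|v|}.$$

Hence $0<|a-p/q|\le2/|v|\le1/q$. Also $|1/(a-p/q)-v|=|v\theta|/(1+\theta)<\frac12$. ■

*Proof of Theorem 4.1.* Take the network of Lemma 6.B.3 for our index $j$. Part (c) holds by that lemma.

Consider a perpetual motion. By Lemmas 6.B.1 and 6.B.3, its gap is $H_a(T^{-1}(c\pm t))$ for some $a$, $c$ and sign. Each node accounts for only a bounded set of values of $v$ in Lemma 6.C.2. So $a$ lies in the intervals of infinitely many nodes, and $a=a(\varepsilon)$ for some $\varepsilon\in[\mathscr T]$.

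Now let $\varepsilon$ be any branch, and put $a=a(\varepsilon)$. Call $\{v:|v-v(\varepsilon|n)|<1\}$ the $n$th ***window***. The centres of the windows are increasing odd multiples of $\pi$. Four facts describe $H_a$.

1. The inequality $H_a\le-1$ holds only inside windows. This follows from Lemma 6.C.2 and (i), since the nodes whose intervals contain $a$ are the $\varepsilon|n$.
2. It holds somewhere in each window, by (ii).
3. Between consecutive windows there is a point with $H_a>1$, again by (ii).
4. Inside a window, $H_a<1$. For there $\cos\psi_0=\cos v<0$, so $R_+>1$.

By the first fact, the minus sign gives no perpetual motion. By all four, the plus sign gives a perpetual motion with a first time $t_0$, and $T^{-1}(c+t_n)$ lies in the $n$th window for each $n$. By (iii), its record is

$$\rho_n=\gamma(\varepsilon|(n+1)).$$

This proves (a). The record determines $\varepsilon$, hence $a$, and hence the gap up to the constant $c$. This proves (b).

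Finally, a stream belongs to $\mathscr H_{\mathscr N}$ exactly when its entries are the $\gamma$-codes of nodes of lengths $1,2,3,\dots$, each extending the last. A program can check this entry by entry, and halt at the first failure. ■

### 6.D. *The Corollaries*

The maximal solution of a rational polynomial differential equation is computable from its initial state, on a domain that is effectively open relative to that state (Graça et al. 2009). So it is an arithmetical condition on a network and a state that the state generates a perpetual motion. The same is true of the condition that this motion has a given record. It follows that $\mathscr H_{\mathscr N}$ is always $\Sigma^1_1$, as is the set of networks with a perpetual motion.

*Proof of Corollary 4.2.* Each degree $\mathbf 0^{(\alpha)}$ contains a set that is the unique solution of a $\Pi^0_2$ condition (Sacks 1990, Chapter II). Pair this set with its least witnesses, as in Kelly and Schulte's Lemma 7.C.6. The result has the same degree and is the only branch of a computable tree. Apply Theorem 4.1. A branch and its record compute each other. The converse holds because the member of a $\Sigma^1_1$ singleton is hyperarithmetical. ■

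*Proof of Corollary 4.3.* There is a uniformly computable sequence of trees $\mathscr T_i$ such that $\{i:[\mathscr T_i]\ne\emptyset\}$ is $\Sigma^1_1$-complete (Rogers 1967). Part (a) follows from the uniformity of Theorem 4.1.

For (b), apply the theorem to the tree that has a copy of $\mathscr T_i$ below each node $(i)$. Put $o_i=\gamma((i))$. Some record begins with $o_i$ exactly when $[\mathscr T_i]\ne\emptyset$. Hence

$$[\mathscr T_i]=\emptyset\iff\mathrm{PRED}_{\mathscr H_{\mathscr N}}((o_i),\,0,\,o_i+1).$$

So the prediction relation, which is $\Pi^1_1$ by its definition, is complete. Now argue as in Kelly and Schulte's Corollary 9.7. A consistent and weakly conservative method conjectures $0$ on all extensions of $(o_i)$ exactly when $[\mathscr T_i]=\emptyset$. A $\Pi^1_1$-complete set is therefore arithmetical in the method, so the method is not hyperarithmetical. ■

## 7. WHERE THE UNCOMPUTABILITY LIES

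Nothing is wrong with numerical integration in these networks. Relative to the centre of mass, every motion is bounded, analytic, and computable from its state at any instant. In the network of Corollary 4.2, what cannot be computed is the parameter $a$. The observer never postulates its value. Newton's law and the continuation of the data leave only one value possible.

The test is not troubled by this. It rejects a record as soon as the record leaves the tree. A record may also enter a part of the tree that has no infinite branch. The theory is then already refuted, although the test need not know it. If the data continue, they must eventually leave the tree, and the test catches up.

Two features of the example are needed. First, the waiting times must be unbounded. Kelly and Schulte's Lemma 7.B.4 shows that with finitely many possible observations, an empirically complete and computably refutable hypothesis has computable predictions. Second, the potential cannot be confining if the gap is to be unique.

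**PROPOSITION 7.1.** Replace the $U_{ij}$ by arbitrary smooth functions, and suppose that $U\to\infty$ as $\max|x_i-x_j|\to\infty$. If some motion has a gap that takes a value above $1$ and a value below $-1$, then the perpetual motions do not all have the same gap up to a shift of time.

*Proof.* Work in the phase space with the centre of mass at rest at the origin. Sublevel sets of the energy are compact, and the flow preserves volume. The states whose gaps take a value above $1$ and a value below $-1$ at positive times form a nonempty open set. By Poincaré's recurrence theorem, almost all of them generate perpetual motions. So the pairs $(g(0),\dot g(0))$ of perpetual motions cannot lie in a plane set of measure zero. The time shifts of a single smooth function supply only a smooth curve of such pairs. ■

Blow-up serves only to exclude unwanted states. If the theory is allowed to specify that the system starts on the embedded flow, each spring can be altered at will outside the bounded range of extensions that it uses. The potential can then be made confining, and the records do not change.

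## 8. CONCLUSION

The gulf between testing and prediction does not require laws that mention truth, computation or infinite structures. It appears for finitely many equal masses on a line with quadratic two-body forces, when the law is required to hold for all time and the observations never end. Within that class, every computably refutable hypothesis occurs up to recoding. Kelly and Schulte's general bounds, and their objection to hyperarithmetical Bayesian methods, therefore apply in full to hypotheses of classical mechanics.

Our construction needs exact spring constants, and $N_0$ is enormous. We have not shown that anything similar happens for a chain of identical springs, for inverse-square forces, or in a way that survives perturbation of the coefficients. Those questions remain open.

## NOTES

[1] Several ingredients have other precedents. Detecting integers by trigonometric functions, and scanning several variables with one, go back to Richardson (1968). Torres de Lizaur (2022) embeds trigonometric polynomial flows in quadratic systems, on the way to the Euler equations. Bournez and Pouly (2020) code arbitrarily fast growth in the rational approximations of an initial condition. That a recurrence requirement can raise a problem to the level $\Sigma^1_1$ is familiar from Harel (1986). Whether an acceptable physical theory must have computable predictions is discussed by Geroch and Hartle (1986).

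[2] One may read $x_i$ as the displacement of mass $i$ from its own reference site. If the sites are far enough apart, Theorem 4.1(c) ensures that no two masses meet in any motion. The motions are then collinear solutions of a central-force problem in space. We make no claim about the other solutions of that problem.
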